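# The Price of a Straight Line: What the Rank-1 Subspace of Merged Checkpoints Certifies

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliding-window averages of pre-training checkpoints lie close to a line, and this has been read as evidence of steady descent. We ask how much descent such a line certifies when the landscape is unknown. We prove a **straightness–descent inequality** for reversible Markov dynamics, including Langevin dynamics on non-convex losses in any dimension. Suppose that, with probability $e^{-\Lambda}$, the merged checkpoints fit a line with relative squared error at most $\varepsilon$ while the free energy falls by at most $s$ temperature units. If the horizon spans sufficiently many merging windows, then asymptotically
$$\Lambda(\Lambda+s)\ge 3/\varepsilon .$$
The constant 3 is optimal, and a one-dimensional walk down a linear slope attains it. The line may be fitted to the run itself, and no moment, mixing or eigengap condition is needed. Over short horizons, by contrast, a process at equilibrium already shows 95.8% explained variance. Free energy cannot be replaced by loss, because a straight merged trajectory can run uphill.

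## 1 Introduction

Averaging recent checkpoints is a cheap way to improve a language model during pre-training (Kaddour, 2022; Sanyal et al., 2023; Li et al., 2025). Zhou et al. (2026) found that it also changes the shape of the trajectory. Five consecutive averages of eight checkpoints put over 94% of their variance on one principal component, and they advance along it at nearly constant speed. Zhou et al. call this the *Rank-1 Subspace*. Their Extra-Merge algorithm searches along it for a lower loss.

Their theory runs from the landscape to the trajectory: in a straight valley with enough drift, merged checkpoints line up. Interpreting the measurement requires the converse, since the trajectory is observed and the landscape is not. The converse is delicate. Overlapping windows create smoothness, the line is chosen after seeing the data, and usually only one run is available. This leads to our question:

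<p align="center"><i>When the merged checkpoints of one run move along a line, how much descent must have taken place?</i></p>

We give three answers.

- **Two limits on any certificate.** At the window sizes used in practice, the reported explained variances occur at equilibrium. At every horizon, merged checkpoints can be arbitrarily straight while their loss increases.
- **A sharp straightness–descent inequality.** Over long horizons, straightness certifies a drop in *free energy*. At fixed confidence the certified drop has order $1/\varepsilon$. At high confidence we find the exact worst-case exponent over all landscapes and dimensions.
- **A clock inequality for Markov chains.** The proof bounds how much the state of a chain can reveal about elapsed time, even after conditioning on a rare event. The bound also holds without reversibility, and it yields a single-trajectory thermodynamic uncertainty relation.

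## 2 Related Works

**Linear Structure in Training Trajectories.** Zhou et al. (2026) explain their observation with the river-valley picture of Wen et al. (2024). Linear trajectories have also been reported and extrapolated in reinforcement learning (Wang et al., 2026; Wei et al., 2026). The closest null model is that of Antognini and Sohl-Dickstein (2018). They show that a high-dimensional random walk puts a fraction $6/\pi^2$ of its variance on one component, and they also treat momentum and quadratic losses. Proposition 4.1 adapts their calculation to merging. Our main theorems treat the worst case over all landscapes.

**Precision and Dissipation.** Thermodynamic uncertainty relations bound the precision of a current by its mean entropy production (Barato and Seifert, 2015; Gingrich et al., 2016). The closest versions allow arbitrary initial laws (Liu, Gong and Ueda, 2020; Koyuk and Seifert, 2020). They concern the variance, across runs, of an observable fixed in advance. We bound the probability that one run stays near its own fitted line, jointly with the entropy produced on that run. At equilibrium, Markov type (Ball, 1992) and the Varopoulos–Carne bound (Carne, 1985) limit displacement in terms of raw step lengths. Those lengths, which are large when the iterates oscillate, do not enter our bound. The entropic cost of clocks was studied by Erker et al. (2017), and Robu et al. (2019) measure clock quality by mutual information, as we do.

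## 3 Preliminaries

**Problem Setup.** We measure time in checkpoint intervals. For a merging window $n\ge1$ and a horizon $K\ge2$, put $N=K+n-2$. The raw checkpoints $\theta_0,\dots,\theta_N\in\mathbb R^d$ give the merged checkpoints
$$\bar\theta_k=\frac1n\sum_{i=0}^{n-1}\theta_{k+i},\qquad 0\le k<K .$$

**Measuring Straightness.** Let $c+vk$ be the least-squares fit to $(\bar\theta_k)$. The *defect* is the ratio of residual to explained variance,
$$\Delta=\frac{\sum_k\|\bar\theta_k-c-vk\|^2}{\|v\|^2K(K^2-1)/12},$$
with $\Delta=\infty$ if $v=0$. Let $R_1$ be the explained variance ratio of the first principal component, and let $\varrho$ be the correlation of its scores with $k$. The singular value decomposition gives
$$R_1\varrho^2\le(1+\Delta)^{-1}\le R_1.$$
Spectral concentration and steady progress together therefore give a small defect. Concentration alone carries no information, since $R_1=1$ when $d=1$.

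**The Dynamics.** We model a constant-learning-rate phase in continuous time.

**Assumption 3.1.** We have $\theta_t=f(X_t)$, where $f$ is measurable and $X$ is a time-homogeneous Markov process of one of two types.

- **(R) Reversible.** The state space is standard Borel. The transition kernels $P_t$ are conservative and form a strongly continuous self-adjoint semigroup on $L^2(\pi)$, for a $\sigma$-finite measure $\pi$. The state $X_t$ has density $g_t$ with respect to $\pi$. We set
$$S=\log g_0(X_0)-\log g_N(X_N).$$
- **(J) Finite, possibly irreversible.** The state space is finite, the jump rates satisfy $q_{xy}>0\iff q_{yx}>0$, and $X_t$ has law $\nu_t$. We set
$$S=\log\frac{\nu_0(X_0)}{\nu_N(X_N)}+\sum_{\text{jumps }x\to y}\log\frac{q_{xy}}{q_{yx}} .$$

The two definitions agree when both apply. The variable $S$ is the entropy production of the run (Seifert, 2005).

The main example is non-explosive Langevin dynamics $d\theta=-\nabla\mathcal L\,dt+\sqrt{2T}\,dW$ on a smooth loss. If $\rho_t$ is the Lebesgue density of $\theta_t$, then
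$$TS=\big[\mathcal L+T\log\rho_0\big](\theta_0)-\big[\mathcal L+T\log\rho_N\big](\theta_N).$$
Thus $S$ is the drop in free energy, in units of the temperature $T$. Type (R) also includes the diffusion version of the model of Zhou et al., once any positive amount of independent noise is placed on its river.

## 4 Main Findings

### 4.1 Warmup: What Straightness Cannot Show

Zhou et al. argue that smoothing an isotropic walk preserves its effective rank, so that $R_1>0.94$ indicates drift. They also report $R_1>0.8$ at $K=16$. For $n=8$, both thresholds are met with no descent.

**Proposition 4.1 (Rank-1 at equilibrium).** *Run stationary Langevin dynamics on $\mathcal L=\chi\|\theta\|^2/2$, so that $S=0$, and take $n=8$. Let $d\to\infty$ and then $\chi\to0$. With probability tending to one, $R_1>0.958$ for $K=5$ and $R_1>0.833$ for $K=16$. In both cases the first principal scores are strictly monotone.*

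This concerns only the inference from the merged statistics. It does not dispute the measured gains of Extra-Merge.

Longer horizons leave a second obstruction. Noise pushes iterates toward wider parts of a valley (Wei and Schwab, 2019), and this force can exceed the gradient.

**Proposition 4.2 (Rank-1 uphill).** *Fix $n$, $K$ and $\varepsilon>0$. There is a Langevin dynamics on a smooth loss such that, with probability at least $1-\varepsilon$, both $\Delta\le\varepsilon$ and $\mathcal L(\bar\theta_0)<\dots<\mathcal L(\bar\theta_{K-1})$.*

The proofs are in Appendix A.5.

**Implication.** We should look for a certificate that uses many merging windows and concerns free energy.

### 4.2 The Straightness–Descent Inequality

**Theorem 4.3 (Straightness certifies descent).** *For every $\gamma\in(0,1)$ there is $C=C(\gamma)$ with the following property. Under Assumption 3.1, let $K\ge Cn$ and $\varepsilon,s\ge0$, and suppose that $\mathbb P(\Delta\le\varepsilon,\ S\le s)=e^{-\Lambda}>0$. Then*
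$$(\Lambda+C)(\Lambda+s+C)\ \ge\ \frac{3(1-\gamma)}{\varepsilon+K^{-2}}\,\exp\Big(-2(1+\gamma)\frac{n\Lambda}{K}\Big).\tag{1}$$

The proof is in Appendix A.3. The constant $C$ does not depend on the landscape, the dimension, the temperature or the initialization. Taking $\Lambda$ bounded in (1) gives a certificate for a single run.

**Corollary 4.4.** *There is an absolute constant $C$ such that, for every $p\in(0,1)$ and some $c_p>0$,*
$$\mathbb P(\Delta\le\varepsilon,\ S\le c_p/\varepsilon)\le p\qquad\text{whenever } K\ge Cn \text{ and } K^{-2}\le\varepsilon\le c_p .$$

Next we show that (1) is sharp. Let $e^{-\Lambda^*}$ be the supremum of $\mathbb P(\Delta\le\varepsilon,\ S\le s)$ over all dimensions and all processes in Assumption 3.1.

**Theorem 4.5 (Exact exponents).** *Consider any sequence of parameters $(\varepsilon,s,n,K)$.*

*(a) Put $\lambda=\sqrt{3/\varepsilon+s^2/4}-s/2$. If $\lambda\to\infty$, $n\lambda/K\to0$ and $K^2\varepsilon\to\infty$, then*
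$$\Lambda^*=(1+o(1))\,\lambda .$$
*One-dimensional Langevin dynamics on a linear loss attains this exponent.*

*(b) If $s=0$, $K/n\to\infty$ and $r:=n/(1+K\sqrt\varepsilon)\to\infty$, then*
$$\Lambda^*=(1+o(1))\,\frac Kn\log r .$$
*A stationary walk that hops about once per merging window attains this exponent.*

The proof is in Appendix A.4. Part (a) shows that the constant 3 in (1) is optimal, and part (b) does the same for the constant 2. In the regime of (a), the largest probability of looking straight without descending is $\exp(-(1+o(1))\sqrt{3/\varepsilon})$. No arrangement of valleys, barriers or extra dimensions improves on the exponent of Brownian motion on a line.

## 5 Theoretical Insight

A run that advances steadily along a line acts as a clock, because its position reveals the time. We bound the quality of any such clock.

Fix a chain of type (J), and write $P_\nu$ for its path law from the initial law $\nu$. Call a law $Q$ on paths *tame* if it has bounded density with respect to $P_{\rm unif}$, the law from a uniform start. Conditioning the chain on an event of positive probability gives a tame law. For a tame $Q$ on $[t_0,t_1]$ with marginals $p_t$, define
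$$F=\mathrm{KL}(Q\,\|\,P_{p_{t_0}}),\qquad B=\mathrm{KL}(Q^{\rm rev}\,\|\,P_{p_{t_1}}),$$
where $Q^{\rm rev}$ is the time reversal of $Q$. These measure how atypical the paths are when played forward and backward.

**Theorem 5.1 (Clock inequality).** *Let $Q$ be tame, and let $\ell,h,R>0$ with $\ell+h\le t_1-t_0$. Let $\mathsf I(a)$ be the mutual information between $U$ and $X_U$, where $U$ is uniform on $[a,a+\ell]$ and independent of $X\sim Q$. With $C_0=R+\ell/(2h)$,*
$$\sqrt{(F+C_0)(B+C_0)}\ \ge\ \sqrt{\frac{\pi e}{2}}\;\exp\Big(\min_{t_0\le a\le t_0+h}\mathsf I(a)-R^{-2}\Big).$$

The proof is in Appendix A.2. To see how it leads to (1), condition on $\{\Delta\le\varepsilon,\ S\le s\}$. Then $F\le\Lambda$ and $B\le\Lambda+s$. If the line were known, the position would determine the time to within about $K\sqrt{\varepsilon/12}$. This makes $e^{2\mathsf I}$ at least about $6/(\pi e\varepsilon)$, and hence $FB$ at least about $3/\varepsilon$. The full proof must also allow for an unknown line, and for the fact that a merged checkpoint is not a function of the current state.

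**Implications for Hyperparameters.**

- **Horizon $K$.** Evidence accumulates with the number $K/n$ of disjoint windows. By Theorem 4.5(b), even a perfect line provides only about $\log n$ nats per window.
- **Window $n$.** While $n\Lambda\ll K$, the window does not affect the leading term of (1). In this range, merging can remove oscillation without weakening the certificate.
- **Checkpoint interval.** It does not appear in (1), so it need not exceed a mixing time.

## 6 Conclusion and Future Works

A straight merged trajectory that persists over many windows certifies free-energy descent, at the sharp rate $\Lambda(\Lambda+s)=3/\varepsilon$. The reported thresholds for a few overlapping windows are met at equilibrium, and no horizon certifies a decrease in the loss itself.

This work is theoretical and reports no experiments. Assumption 3.1 does not cover learning-rate decay, AdamW or Muon. We have not optimized $C$, and a practical test would need a small explicit value. The exact exponent between the two regimes of Theorem 4.5 remains open.

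## Appendix A: Proofs

### A.1 Problem Setting

We work with type (J) until the last step of A.3. In the definition of $S$, we allow $\nu_N$ to be replaced by any probability vector $\nu'$. Then $S$ is the log-likelihood ratio of $P_{\nu_0}$ to $P_{\nu'}^{\rm rev}$.

A tame law has Lipschitz marginals and an integrable number of jumps, so $F$ and $B$ are finite. Write $F_{[a,b]}$ and $B_{[a,b]}$ for the values of its restriction to $[a,b]$. Both are convex in $Q$, by joint convexity of relative entropy. The chain rule and convexity show that both are superadditive over adjacent intervals, and hence monotone in the interval. Comparing path densities gives
$$B_{[a,b]}-F_{[a,b]}=\mathbb E_Q\Big[\log\frac{p_a(X_a)}{p_b(X_b)}+\sum_{\text{jumps in }[a,b]}\log\frac{q_{xy}}{q_{yx}}\Big].\tag{2}$$
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### A.2 Theorem 5.1: The Clock Inequality

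The first lemma uses the transport argument familiar from the Prékopa–Leindler inequality.

**Lemma A.1.** *Let $\mu_1,\mu_2$ be positive continuous probability densities on $[a,b]$, and put $z_i(t)=\Phi^{-1}(\int_a^t\mu_i)$. Then*
$$\int_a^b\sqrt{\mu_1\mu_2}\;e^{(z_1-z_2)^2/8}\,dt\le1 .$$

*Proof.* Put $\bar z=(z_1+z_2)/2$. Since $\mu_i=\varphi(z_i)z_i'$, the integrand equals $\varphi(\bar z)\sqrt{z_1'z_2'}$. This is at most $\varphi(\bar z)\bar z'$, which integrates to 1. ∎

We also use the following inequality, valid when $\alpha^2+\beta^2=1$:
$$\cosh(\alpha u+\beta r)\le\cosh\sqrt{u^2+r^2}\le e^{u^2/2}\cosh r .\tag{3}$$
The second step holds because $x\mapsto\log\cosh\sqrt x$ has derivative at most $1/2$.

*Proof of Theorem 5.1.* We may assume that $p_t(x)$ is bounded away from zero. Otherwise, mix $Q$ with a vanishing amount of $P_{\rm unif}$. Convexity controls $F$ and $B$ in the limit, and $\mathsf I$ converges uniformly because the state space is finite.

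**Step 1: A test function.** Fix a window $[a,b]$ with $b=a+\ell$, and fix $\alpha\ge0$ and $\beta$ with $\alpha^2+\beta^2=1$. Define
$$m_x=\int_a^bp_t(x)\,dt,\qquad\mu_x(t)=\frac{p_t(x)}{m_x},\qquad z_x(t)=\Phi^{-1}\Big(\int_a^t\mu_x\Big),\qquad w_x=R\tanh\frac{z_x}R .$$
Thus $\mu_x$ is the density of $U$ given $X_U=x$. The function $w_x$ is absolutely continuous and increases from $-R$ to $R$. Moreover $|w_x-w_y|\le|z_x-z_y|$.

As in Maes and Netočný (2008), split each positive flux as $m_xq_{xy}=c_{xy}e^{r_{xy}}$, with $c$ symmetric and $r$ antisymmetric. Define the bounded function
$$\phi_t(x,y)=\frac12\log\frac{\mu_y(t)}{\mu_x(t)}+\frac\alpha2\big(w_x(t)-w_y(t)\big)-(1-\beta)r_{xy}.$$
Pair $(x,y)$ with $(y,x)$, and apply (3) and Lemma A.1:
$$
\begin{aligned}
\int_a^b\sum_{x\ne y}p_t(x)q_{xy}e^{\phi_t(x,y)}dt
&=\sum_{x\ne y}c_{xy}\int_a^b\sqrt{\mu_x\mu_y}\,\cosh\Big(\alpha\frac{w_x-w_y}2+\beta r_{xy}\Big)dt\\
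&\le\sum_{x\ne y}c_{xy}\cosh r_{xy}=\int_a^b\sum_{x\ne y}p_t(x)q_{xy}\,dt .
\end{aligned}\tag{4}
$$
Consider the path functional
$$\mathcal G=\sum_{\text{jumps}}\phi_t(X_{t-},X_t)-\int_a^b\sum_{y\ne X_t}q_{X_ty}\big(e^{\phi_t(X_t,y)}-1\big)dt .$$
Its exponential is the likelihood ratio of the chain with rates $q_{xy}e^{\phi_t(x,y)}$, so it has mean 1 under $P_{p_a}$. The Donsker–Varadhan inequality gives $F_{[a,b]}\ge\mathbb E_Q\mathcal G$. By (4),
$$F_{[a,b]}\ge\mathbb E_Q\sum_{\text{jumps}}\phi_t(X_{t-},X_t).\tag{5}$$

**Step 2: Summing over jumps.** Put $D=\mathbb E_Q[\log\mu_{X_b}(b)-\log\mu_{X_a}(a)]$. We have $\mathbb E_Q(\log\mu_{X_t})'(t)=\sum_x\partial_tp_t(x)=0$ for almost every $t$. Telescoping along the path therefore gives
$$\mathbb E_Q\sum_{\text{jumps}}\log\frac{\mu_y}{\mu_x}=D,\qquad\mathbb E_Q\sum_{\text{jumps}}(w_x-w_y)=\ell\,\mathbb E\,w'_{X_U}(U)-2R .$$
Since $2r_{xy}=\log(m_xq_{xy})-\log(m_yq_{yx})$, equation (2) gives
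$$2\,\mathbb E_Q\sum_{\text{jumps}}r_{xy}=B_{[a,b]}-F_{[a,b]}+D.$$
Substitute these three identities in (5), and use $F_{[a,b]}\le F$ and $B_{[a,b]}\le B$:
$$J:=\frac{1+\beta}2F+\frac{1-\beta}2B\ \ge\ \frac\beta2D+\frac{\alpha\ell}2\,\mathbb E\,w'_{X_U}(U)-R .\tag{6}$$

**Step 3: The main term.** The variable $z=z_{X_U}(U)$ is standard normal, and
$$w'_{X_U}(U)=\frac{\mu_{X_U}(U)}{\varphi(z)\cosh^2(z/R)} .$$
We have $\mathsf I(a)=\mathbb E\log(\ell\mu_{X_U}(U))$ and $\cosh^2u\le e^{u^2}$. Jensen's inequality gives
$$\ell\,\mathbb E\,w'_{X_U}(U)\ge\sqrt{2\pi e}\;e^{\mathsf I(a)-R^{-2}}.\tag{7}$$

**Step 4: Sliding the window.** The boundary term $D$ can be large, but it is a derivative in $a$. Indeed,
$$\ell\,\mathsf I(a)=\ell\log\ell+\int_a^{a+\ell}\sum_xp_t(x)\log p_t(x)\,dt-\sum_xm_x\log m_x ,$$
and $\partial_am_x=p_b(x)-p_a(x)$, so $D=\ell\,\mathsf I'(a)$.

Put $y=e^{-\mathsf I}$ and $c_R=\sqrt{\pi e/2}\,e^{-R^{-2}}$. Combining (6) and (7) and multiplying by $y$, we obtain
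$$(J+R)\,y(a)+\frac{\beta\ell}2\,y'(a)\ge\alpha c_R .$$
Averaging over $a\in[t_0,t_0+h]$ yields $(J+C_0)\max y\ge\alpha c_R$.

Finally, let $F'=F+C_0$ and $B'=B+C_0$, and choose
$$\beta=\frac{B'-F'}{B'+F'},\qquad\alpha=\frac{2\sqrt{F'B'}}{B'+F'}.$$
Then $J+C_0=\alpha\sqrt{F'B'}$, which proves the theorem. ∎

### A.3 Theorem 4.3: Straightness Certifies Descent

We first transfer information about time from the merged checkpoints to the state.

**Lemma A.2.** *Let $Q$ be tame on $[t_0,t_1]$, let $\psi$ be a real function of the state, and put $y_j=\frac1n\sum_{i=0}^{n-1}\psi(X_{j+i})$. Suppose that $\sum_j(y_j-j)^2\le V$ almost surely, where $j$ ranges over the integers in $[t_0,t_1-n+1]$. If $\ell$ is a positive integer and $t_0\le a\le t_1-\ell-n$, then*
$$\mathsf I(a)\ge\log\ell-\frac12\log\Big(2\pi e\Big(\frac V\ell+\frac1{12}\Big)\Big)-\frac{nF}\ell .$$

*Proof.* Write $U=a+u+k$, where $u$ and $k$ are independent and uniform on $[0,1)$ and $\{0,\dots,\ell-1\}$. Then $\mathsf I(a)\ge I(k;X_U\mid u)$, so we may fix $u$.

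Let $j=\lceil U\rceil$ and $\omega=(X_{U+t})_{0\le t\le n}$. The value $y_j$ is the same function of $\omega$ for every $k$. Hence
$$I(k;y_j)\le I(k;\omega)=I(k;X_U)+I(k;\omega\mid X_U).$$
Use $P_{X_U}$, which does not otherwise depend on $k$, as a reference law for $\omega$. This gives
$$I(k;\omega\mid X_U)\le\frac1\ell\sum_kF_{[a+u+k,\;a+u+k+n]}\le\frac{nF}\ell ,$$
where the last step applies superadditivity within each residue class of $k$ modulo $n$.

Let $\zeta$ be independent and uniform on $[-\frac12,\frac12]$. The entropy $H(k\mid y_j)$ equals the conditional differential entropy of $j+\zeta-y_j$ given $y_j$. This variable has second moment at most $V/\ell+1/12$. The Gaussian maximum-entropy bound and $I(k;y_j)=\log\ell-H(k\mid y_j)$ finish the proof. ∎

*Proof of Theorem 4.3.* Fix a small $\kappa>0$ depending on $\gamma$. By enlarging $C$, we may assume that $n\le\kappa K$ and $\kappa K\ge2$. We may also assume that $\varepsilon\le\varepsilon_0(\kappa)$, since otherwise (1) holds once $C^2\ge3/\varepsilon_0$. The case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$, so let $\varepsilon>0$.

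**Step 1: Reduction to one dimension.** Fix a path with $\Delta\le\varepsilon$, slope $v$ and residuals $e_k$. Split a standard Gaussian vector as $g=g_1v/\|v\|+g_\perp$, and split each $e_k$ in the same way. The scalar sequence $\langle g,\bar\theta_k\rangle$ has slope $g_1\|v\|$ and residual sum of squares
$$g_1^2\sum_k(e_k^\parallel)^2+2g_1\sum_ke_k^\parallel\langle g_\perp,e_k^\perp\rangle+\sum_k\langle g_\perp,e_k^\perp\rangle^2 .$$
With probability at least $1/2$, the last sum is at most $2\sum_k\|e_k^\perp\|^2$. Given $g_\perp$, with probability at least $\Phi(-\sqrt2)>1/13$, the middle term is nonpositive and $g_1^2\ge2$. On both events the scalar defect is at most $\varepsilon$.

By Fubini's theorem, for some fixed $g$, replacing $f$ by $\langle g,f\rangle$ leaves the event $E=\{\Delta\le\varepsilon,\ S\le s\}$ with probability at least $e^{-\Lambda}/26$. Make this replacement. Put $\Lambda'=\Lambda+\log26$ and $Q=\mathbb P(\cdot\mid E)$. Then
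$$\mathrm{KL}(Q\|P_{\nu_0})\le\Lambda',\qquad\mathrm{KL}(Q^{\rm rev}\|P_{\nu'})\le\Lambda'+s .\tag{8}$$

**Step 2: Either end nearly determines the line.** Put $\delta=K\sqrt{\varepsilon/12}$. Consider the grid of lines $c'+v'k$ with
$$v'\in\pm(1+\kappa\delta/K)^{\mathbb Z},\qquad c'\in\kappa\delta v'\,\mathbb Z .$$
On $E$, round the fitted slope away from zero and then round the intercept. Call the resulting grid line $Z=(c',v')$. It differs from the fitted line by at most $2\kappa\delta|v'|$ at each $k$. Therefore
$$\sum_k(\bar\theta_k-c'-v'k)^2\le v'^2V,\qquad V:=(1+2\kappa)^2\delta^2K .\tag{9}$$

Let $h=\lceil\kappa K\rceil$. Suppose that two grid lines $(c',v')$ and $(c'',v'')$ both satisfy (9) with the sum restricted to the same $h$ consecutive merged values. On those indices their difference has Euclidean norm at most $(|v'|+|v''|)\sqrt V$. Since the difference is affine and $h\ge\kappa K$,
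$$|c'-c''|+K|v'-v''|\le C_1(\kappa)\,\delta\,(|v'|+|v''|).$$
Choose $\varepsilon_0$ so that $C_1\delta/K\le1/3$. Then $v''/v'\in[1/2,2]$. Given the first line, there are $O_\kappa(1)$ possible slopes for the second, and $O_\kappa(1)$ intercepts for each slope. Thus any $h$ consecutive merged values leave at most $M=M(\kappa)$ possibilities for $Z$.

**Step 3: Conditioning on the line.** Put $t_0=h+n$ and $t_1=K-h$. Let $\omega^-$, $\omega$ and $\omega^+$ be the path on $[0,t_0]$, $[t_0,t_1]$ and $[t_1,N]$. The first $h$ merged values are functions of $\omega^-$, and the last $h$ are functions of $\omega^+$. Hence $H(Z\mid\omega^\pm)\le\log M$.

The law of $\omega$ under $Q$, given $Z$, is tame. Call its two costs $F_Z$ and $B_Z$. Convexity, the chain rule and (8) give
$$
\begin{aligned}
\mathbb E_QF_Z&\le\mathbb E_Q\,\mathrm{KL}\big(Q(\omega\mid Z,\omega^-)\,\|\,P_{X_{t_0}}\big)\\
&=\mathbb E_Q\,\mathrm{KL}\big(Q(\omega\mid\omega^-)\,\|\,P_{X_{t_0}}\big)+I(Z;\omega\mid\omega^-)\le\Lambda'+\log M .
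\end{aligned}
$$
The same argument for the reversed path gives $\mathbb E_QB_Z\le\Lambda'+s+\log M$.

**Step 4: Applying the clock inequality.** Take $\ell=K-3h-2n\ge(1-8\kappa)K$ and $R=\kappa^{-1/2}$, so that $C_0=O(1/\kappa)$. By (9), Lemma A.2 applies with $\psi=(f-c')/v'$ for every $a\in[t_0,t_0+h]$. Theorem 5.1 then gives, for each value of $Z$,
$$\sqrt{(F_Z+C_0)(B_Z+C_0)}\ge\frac{e^{-\kappa}\,\ell\,e^{-nF_Z/\ell}}{2\sqrt{V/\ell+1/12}}\ge(1-O(\kappa))\sqrt{\frac3{\varepsilon+K^{-2}}}\;e^{-nF_Z/\ell}.$$
Average over $Z$, using Cauchy–Schwarz on the left and Jensen on the right. With $C_2=\log(26M)$, Step 3 yields
$$(\Lambda+C_2+C_0)(\Lambda+s+C_2+C_0)\ge\frac{3(1-O(\kappa))}{\varepsilon+K^{-2}}\,e^{-2n(\Lambda+C_2)/\ell}.$$
Choose $\kappa$ small, and then $C$ large enough that $nC_2/\ell\le\kappa$. This proves (1) for type (J).

**Step 5: General reversible processes.** Fix $\varepsilon'>\varepsilon$ and $s'>s$. Choose finite families $\mathcal A_j$ of disjoint cells of finite positive measure, whose spaces of step functions increase to a dense subspace of $L^2(\pi)$. Let $\Pi_j$ be the orthogonal projections onto these spaces.

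Approximate $f$ locally in measure, and $g_0,g_N$ in $L^1(\pi)$, by step functions $\tilde f,\tilde g_0,\tilde g_N$ of some level $j_0$. Take the last two to be probability densities, and start the process from $\tilde g_0\pi$. Consider the event that

- $X_0,\dots,X_N$ all lie in cells of $\mathcal A_{j_0}$,
- the defect computed from $\tilde f$ is below $\varepsilon'$, and
- $\tilde g_0(X_0)<e^{s'}\tilde g_N(X_N)$.

The defect is continuous where finite, and $g_0(X_0),g_N(X_N)>0$ almost surely. So this event has probability at least $e^{-\Lambda}-o(1)$ as the approximations improve. Its probability is a finite sum of terms
$$\langle\tilde g_01_{A_0},\,P_11_{A_1}\cdots P_11_{A_N}\rangle,\qquad A_i\in\mathcal A_{j_0}.\tag{10}$$

For $\eta>0$ and $j\ge j_0$, define a finite chain on $\mathcal A_j$ with rates $q_{AA'}=\langle1_A,P_\eta1_{A'}\rangle/(\eta\pi(A))$. It is reversible with respect to $\pi$. As an operator on $L^2(\pi)$, its generator is $\eta^{-1}(\Pi_jP_\eta-D_j)\Pi_j$, where $D_j$ is multiplication by $\Pi_jP_\eta1_{\cup\mathcal A_j}$.

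We have $0\le D_j\le1$, and $D_j\to I$ strongly because $P_\eta$ is conservative. The generators are thus bounded by $2/\eta$ and converge strongly to $(P_\eta-I)/\eta$, so their exponentials converge strongly. By the spectral theorem, $e^{(P_\eta-I)/\eta}\to P_1$ strongly as $\eta\to0$.

Finite chains therefore approximate every term (10). With $\nu_0=\tilde g_0\pi$ and $\nu'=\tilde g_N\pi$, their variable $S$ is $\log\tilde g_0(X_0)-\log\tilde g_N(X_N)$. Apply (1) to them, noting that it remains true when $\Lambda$ is increased. Pass to the limit, and let $\varepsilon'\downarrow\varepsilon$ and $s'\downarrow s$. ∎

### A.4 Theorem 4.5: Exact Exponents

**Lower bounds on $\Lambda^*$.** By continuity, (1) holds for $\Lambda^*$.

In (a), we have $\lambda(\lambda+s)=3/\varepsilon$ and $K/n\to\infty$. Suppose that $\Lambda^*\le(1-\zeta)\lambda$ along a subsequence, for some $\zeta>0$. Dividing (1) by $3/\varepsilon$ gives $1-\zeta\ge1-\gamma-o(1)$, which fails for $\gamma<\zeta$.

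In (b), put $x=n\Lambda^*/K$. Then (1) gives $(x+o(1))e^{(1+\gamma)x}\ge\sqrt{3(1-\gamma)}\,r$. Since $\gamma$ is arbitrary, $x\ge(1-o(1))\log r$.

For the constructions, suppose that a sequence is a line plus an error whose norm is at most $\vartheta<1$ times the norm of the centered line. The triangle inequality gives
$$\sqrt\Delta\le\vartheta/(1-\vartheta).\tag{11}$$

**Construction for (a).** Put $A=\sqrt{\lambda+s/2}$ and $\mu=s/(2A)$. Let
$$\theta_t=\theta_0+\mu t/N+W_{t/N},\qquad\theta_0=\sigma G_0,$$
where $G_0$ is an independent standard normal variable. This is Langevin dynamics with $\mathcal L(x)/T=-2\mu x$. Write $\theta_t-\theta_0=\xi t/N+\beta_{t/N}$, where $\xi\sim\mathcal N(\mu,1)$ is independent of the Brownian bridge $\beta$.

The explicit Gaussian densities give $\sigma(S-2\mu\xi)\to G_0(\xi-\mu)$ as $\sigma\to\infty$. Hence $S\le2\mu\xi$ with conditional probability tending to $1/2$, given $(\xi,\beta)$. The defect does not depend on $\theta_0$.

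Fix $\zeta\in(0,1)$, and require
$$\xi\in[A-1,A],\qquad Y:=\frac1N\sum_{j=0}^N\beta_{j/N}^2\le u:=\frac{(1-\zeta)\varepsilon A^2}{12}.$$
Then $2\mu\xi\le s$. By Jensen's inequality, the merged bridge has squared norm at most $Nu$. The centered line has squared norm $(1+o(1))A^2N/12$. Since $\varepsilon\to0$, (11) gives $\Delta\le\varepsilon$ eventually.

We have $A-\mu=\lambda/A\le\sqrt\lambda$. The condition on $\xi$ thus has probability at least $\exp(-\lambda^2/(2A^2)-o(\lambda))$.

For the condition on $Y$, note that $u$ has order $1/\lambda$, so $u\to0$ and $Nu\to\infty$. Diagonalize the discrete bridge and use $\sin^{-2}x\le x^{-2}+1$ on $(0,\pi/2]$. With independent standard normal $G_i$,
$$Y\overset d=\sum_{i=1}^{N-1}\frac{G_i^2}{4N^2\sin^2(\pi i/2N)}\le\sum_{i\ge1}\frac{G_i^2}{\pi^2i^2}+\sum_{i=1}^{N-1}\frac{G_i^2}{4N^2}.$$
The classical small-ball estimate (Anderson and Darling, 1952) states that
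$$\log\mathbb P\Big(\sum_{i\ge1}\frac{G_i^2}{\pi^2i^2}\le u\Big)\sim-\frac1{8u}\qquad(u\to0).$$
The second sum has mean $o(u)$. Upper bounds on the two sums are decreasing events in the independent variables $G_i^2$, so they are positively correlated by Harris's inequality. It follows that $\mathbb P(Y\le u)\ge\exp(-(1+o(1))/(8u))$. Altogether,
$$\Lambda^*\le\frac{\lambda^2}{2A^2}+\frac{\lambda(\lambda+s)}{2A^2(1-\zeta)}+o(\lambda)\le\frac\lambda{1-\zeta}+o(\lambda).$$
Now let $\zeta\downarrow0$.

The same process shows that the order $1/\varepsilon$ in Corollary 4.4 is optimal. Take $\mu^2$ to be a large multiple of $1/\varepsilon$, and take $\sigma$ large. Since $\mathbb EY\le1/6$, both $\Delta\le\varepsilon$ and $S\le3\mu^2$ then hold with probability close to 1.

**Construction for (b).** Run a walk on the cycle $\{0,\dots,10N-1\}$ with rate $1/(2n)$ in each direction, and let $f(x)=x$. Start it uniformly, so that $S=0$. Put $w=1+\lfloor K\sqrt\varepsilon/8\rfloor$ and $m=\lceil N/n\rceil$. Eventually $w\le n$ and $\varepsilon\le1$.

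Require that $X_0<5N$, that exactly one upward jump occurs in each interval $(in,in+w]$ for $0\le i<m$, and that no other jump occurs up to time $mn$. This event has probability $\frac12e^{-m}(w/2n)^m$.

On this event, $\theta_j-\theta_0=\lceil j/n\rceil$, except for errors of size 1 at no more than $w-1$ indices in each window. Merging $\lceil j/n\rceil$ gives an exact line of slope $1/n$, whose centered norm is at least $K^{3/2}/(4n)$. The merged error has norm at most $\sqrt K(w-1)/n$. So (11) applies with $\vartheta=\sqrt\varepsilon/2$ and gives $\Delta\le\varepsilon$. Since $n/w\le9r$,
$$\Lambda^*\le\log2+m\big(1+\log(18r)\big)=(1+o(1))\frac Kn\log r .\qquad∎$$

### A.5 The Warmup Examples

*Proof of Proposition 4.1.* In the stated limit, the law of large numbers shows that the normalized Gram matrix of the raw increments tends to the identity. After rescaling, the Gram matrix of the merged increments tends to $\Gamma_{jk}=(n-|j-k|)_+$, for $1\le j,k<K$.

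Let $\mathsf D$ be the $(K-1)\times K$ difference matrix, and put $G=(\mathsf D\mathsf D^\top)^{-1}$. Its entries are $G_{jk}=\min(j,k)(K-\max(j,k))/K$. The Gram matrix of the centered merged checkpoints tends to $\mathsf D^\top G\Gamma G\mathsf D$. With $u_j=j(K-j)/2$, summation by parts gives
$$R_1\ge\frac1{1+\Delta}\longrightarrow\frac{u^\top\Gamma u}{\frac{K(K^2-1)}{12}\operatorname{tr}(\Gamma G)} .$$
For $n=8$, the limit is $686/(10\cdot71.6)>0.958$ at $K=5$, and $476462/(340\cdot1680.5)>0.833$ at $K=16$.

If $y$ is the top eigenvector of the limiting Gram matrix, then $\mathsf Dy$ is the top eigenvector of $\Gamma G$. This matrix has positive entries. By Perron's theorem the eigenvalue is simple and $\mathsf Dy$ has one strict sign. Both properties persist near the limit. ∎

*Proof of Proposition 4.2.* On $\mathbb R\times\mathbb R^d$, take $T=2/d$ and
$$\mathcal L(x,z)=x+\tfrac12a(x)\|z\|^2 .$$
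Here $a(x)=Ae^{-2x}-1$ on $[-1,N+1]$, with $A$ large. Extend $a$ to a smooth positive function that is constant outside a compact set. The dynamics does not explode, since the drift of $z$ points inward and the drift of $x$ is $O(1+\|z\|^2)$.

Start from independent $x_0\sim\mathcal N(0,1/d)$ and $z_0\sim\mathcal N(0,2I/(Ad))$, and put $y=\|z\|^2$. By Itô's formula, while $x\in[-1,N+1]$, the pair $(x,y)$ has drift
$$\big(-1+Ae^{-2x}y,\ \ 4-2a(x)y\big)$$
and quadratic variation $O(1/d)$ on bounded sets. The corresponding differential equation has the solution $x_t=t$, $y_t=2e^{2t}/A$. By Doob's and Gronwall's inequalities, $(x,y)$ converges to it uniformly on $[0,N]$ in probability as $d\to\infty$. The same argument gives $\langle z_i,z_j\rangle\to y_i\exp(-\int_i^ja(t)\,dt)$ for $i<j$.

Now let $A\to\infty$. The $z$-components vanish and $\bar x_k\to k+(n-1)/2$, so $\Delta\to0$. Also $A\|\bar z_k\|^2\to2n^{-2}\sum_{i=0}^{n-1}e^{2(k+i)}$. Hence
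$$\mathcal L(\bar\theta_k)\longrightarrow k+\frac{n-1}2+\frac1{n^2}\sum_{i=0}^{n-1}e^{2i-(n-1)},$$
which is strictly increasing in $k$. Taking $A$ and then $d$ large proves the claim. ∎
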